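# Convergence-Privacy-Smoothness Trade-Off in Personalized Federated Learning: Minimax Error in Every Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In DP-Ditto, the differentially private method of Zhao et al. for personalized federated learning (PFL), each personalized model is trained against a noisy global model. Its convergence theorem bounds the squared error summed over all $d$ coordinates, and leaves open how much of this error can fall on a single prediction. This paper bounds the error in every $k$-dimensional subspace, the original criterion being $k=d$. For the unmodified algorithm, we prove a smaller bound under weaker assumptions. For every $k$ and every order $s$ of smoothness of the gradients, we then determine the high-dimensional minimax error over all interactive $(\epsilon,\delta)$-private protocols, up to factors depending only on $s$. It is attained by extrapolating $\lceil s/2\rceil$ runs of DP-Ditto to zero noise. Higher smoothness reduces the worst-direction error by a factor of up to $d$, whereas for $s=1$ no protocol can gain more than a constant factor. The analysis also gives a fairness guarantee for nonlinear models.

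**Index Terms:** Personalized federated learning, differential privacy, convergence, minimax lower bound, fairness.

## I. Introduction

Personalized federated learning (PFL) gives each client its own model while letting it benefit from the data of others. In Ditto [1], the clients train a global model by federated learning (FL), and personalized learning (PL) regularizes each client's model towards it. Zhao et al. [2] perturb the uploads to obtain differential privacy (DP), and call the result DP-Ditto. Their main theorem [2, Theorem 1] bounds the mean squared error (MSE) of a personalized model after $T$ rounds.

Two questions remain. The first is how tight this bound is: it has a term that persists without noise, and no lower bound accompanies it. The second is where the error lies. A linear prediction depends on one direction of the model, and so does a client's loss to first order. An evenly spread error would give that direction a $1/d$ share of the MSE, but an MSE bound allows it to receive everything. The near-optimal guarantees known for the global model [3]–[5] have the same limitation.

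This paper answers both questions. Let $\mathcal E_k$ be the largest MSE of a personalized model in a $k$-dimensional subspace. Under the conditions of Theorem 3, its minimax value is of order

$$
\theta^2\tau^2\Big[k+d\,\min\{1,\ d\tau^2/R^2\}^{\,s-1}\Big],\qquad 1\le k\le d. \tag{1}
$$

Here $\tau$ is the privacy noise per coordinate, $\theta\in[0,1]$ measures the reliance of PL on FL, and the gradients have $s$ derivatives at length scale $R$. The contributions are as follows.

- We sharpen [2, Theorem 1] for the same algorithm. Three assumptions and the error floor are removed, and the stationary noise term shrinks by a factor of at least four times the condition number (Theorem 1 and Corollary 1).
- We attain (1) by extrapolating in the noise level (Theorem 2). Compared with the bound $\mathcal E_k\le\mathcal E_d$ from even an optimal MSE analysis, this gains a factor of up to $d/k$.
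- We prove a matching lower bound for arbitrary interactive protocols, with no logarithmic gap (Theorem 3).
- We bound the effect of DP on performance fairness for general strongly convex losses (Theorem 4).

Section II discusses earlier work, and Section III sets up the model. Sections IV and V treat convergence and fairness, and Section VI concludes. Proofs are in the Appendix.

## II. Related Work

### A. Personalization and Fairness

Li et al. [1] transfer convergence rates from the global model to the personalized ones. Liu et al. [6] study personalization under record-level privacy, with a theory for mean estimation. The fairness analyses of [1] and [2] concern linear problems.

### B. Privacy

Lowy and Razaviyayn [3] determine the excess risk of FL without a trusted server up to logarithms. Their lower bounds cover sequentially interactive and compositional protocols. Gao et al. [4] obtain optimal algorithms for heterogeneous data. Auddy et al. [5] give MSE bounds for federated M-estimation under Gaussian DP that match up to logarithms. Thus the order $d\tau^2$ for the global model is known up to logarithms, and our main novelty is the range $k<d$. For centralized least squares, where the iteration is linear, Brown et al. [7] obtain coordinatewise guarantees.

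The geometric noise schedule used below follows Hong et al. [8] and Kuru et al. [9].

### C. Smoothness and Lower Bounds

Koltchinskii and Zhilova [10], following Ibragimov, Nemirovski and Khasminskii, estimate an $s$-smooth functional of $x$ from an observation $\mathcal N(x,\sigma^2I_d)$. They find the minimax rate $\sigma^2+(d\sigma^2)^s$, which has the shape of (1) for $k=1$. Placing smooth bumps on a packing is an idea from that literature. Its lower bounds do not apply here, because a protocol chooses its messages adaptively and can tailor them to the functional. Extrapolation in the noise level is due to Cook and Stefanski [11], and extrapolation in the step size of stochastic gradient descent is analyzed in [12].

McGregor et al. [13] connected two-party DP with extractors and information cost. Our lower bound follows that approach and the discrepancy argument of Braverman and Weinstein [14]. It also uses random small-bias sets [15], tracing statistics [16], and record duplication [17]. Summing Fisher information over clients appears in [18], and passing from Fisher information to mutual information through a log-Sobolev inequality appears in [19].

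## III. Framework of PFL

### A. PFL

Each of $N$ clients holds a dataset $\mathcal D_n$ of $b$ records and has a publicly known loss $\ell_n$. Put $F_n=b^{-1}\sum_{x\in\mathcal D_n}\ell_n(\cdot\,;x)$ and $F=N^{-1}\sum_nF_n$. For $\lambda\in[0,2]$, the targets in $\mathbb R^d$ are those of [2]:

$$
\omega^*=\arg\min F,\qquad \varpi_n^*=\arg\min f_n(\cdot\,;\omega^*),\qquad
f_n(\varpi;\omega)=\big(1-\tfrac\lambda2\big)F_n(\varpi)+\tfrac\lambda2\|\varpi-\omega\|^2 .
$$

For a random output $\hat\varpi_n$, define

$$
\mathcal E_k(\hat\varpi_n)=\max_P\ \mathbb E\|P(\hat\varpi_n-\varpi_n^*)\|^2,
$$

where $P$ ranges over orthogonal projections of rank $k$. This is the sum of the $k$ largest eigenvalues of the second-moment matrix of the error. The quantity bounded in [2] is $\mathcal E_d$.

We call $\hat\varpi_n$ **$(\beta,\nu)$-accurate** if

$$
\|\mathbb E\hat\varpi_n-\varpi_n^*\|\le\beta
\quad\text{and}\quad
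\mathbb E\,e^{\langle u,\hat\varpi_n-\mathbb E\hat\varpi_n\rangle}\le e^{\nu^2\|u\|^2/2}\ \text{ for all }u.
$$

The covariance is then at most $\nu^2I$, so

$$
\mathcal E_k(\hat\varpi_n)\le k\nu^2+\beta^2. \tag{2}
$$

### B. Threat Model

The server is untrusted and sees every message. A *protocol* is a finite sequence of broadcasts in which the earlier messages determine the next sender. Each message is a function of the earlier messages and of the sender's data and independent private coins. Public coins and the server's coins belong to the transcript $\Pi$.

The protocol is $(\epsilon,\delta)$-DP if $\Pr(\Pi\in E)\le e^\epsilon\Pr(\Pi'\in E)+\delta$ for all events $E$, whenever $\Pi$ and $\Pi'$ arise from inputs that differ in one record. Client $n$ computes $\hat\varpi_n$ from $\Pi$, its coins and its raw data, and does not release it.

### C. FL With DP

From deterministic initial models, DP-Ditto iterates

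$$
\begin{aligned}
\omega^{t+1}&=\frac1N\sum_n\Big[\operatorname{clip}_C\big(\omega^t-\eta_{\rm G}\nabla F_n(\omega^t)\big)+z_n^{t+1}\Big],\\
\varpi_n^{t+1}&=\varpi_n^t-\eta_{\rm L}\nabla f_n(\varpi_n^t;\omega^t).
\end{aligned} \tag{3}
$$

The bracket is client $n$'s upload, and $\operatorname{clip}_C$ is the projection onto the ball of radius $C$. The noises $z_n^t\sim\mathcal N(0,N\sigma_t^2I)$ are independent, so their average is $\zeta^t\sim\mathcal N(0,\sigma_t^2I)$. In [2], $\sigma_t=\sigma$ with $\sigma^2$ proportional to $T$. Theorem 1 allows arbitrary variances and so covers that choice. Theorem 2 has its own privacy proof.

## IV. Convergence of Privacy-Preserving PFL

Each assumption below is required to hold for every dataset.

**Assumption 1.** Each $F_n$ is $\mu$-strongly convex and $L$-smooth.

**Assumption 2.** $\|\nabla\ell_n(\omega;x)-\nabla\ell_n(\omega;x')\|\le2G$ for all $n,\omega,x,x'$.

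**Assumption 3 (integer order $s\ge1$, scale $R>0$).** If $s\ge2$, each $F_n$ is $C^{s+1}$ and, in multilinear operator norm,

$$
\|\nabla^{j+1}F_n\|\le\mu\,j!\,R^{1-j},\qquad 2\le j\le s.
$$

For $s=1$, Assumption 3 is empty. Quadratic losses satisfy it for all $s$ and $R$. Logistic regression with features of norm at most 1 and penalty $\frac\mu2\|\omega\|^2$ satisfies it for all $s$ with $R=\min\{1,\mu\}$, by Cauchy's estimate for the sigmoid on the strip $|\operatorname{Im}z|\le1$.

**Table I. Notation**

| Symbol | Definition |
|---|---|
| $\kappa$, $\Lambda$ | $L/\mu$, $\ \ln(1/\delta)$ |
| $\mu_\lambda$, $L_\lambda$ | $(1-\lambda/2)\mu+\lambda$, $\ (1-\lambda/2)L+\lambda$ |
| $\theta$ | $\lambda/\mu_\lambda\in[0,1]$ |
| $\tau$ | $G\sqrt\Lambda/(\mu b\epsilon\sqrt N)$ |
| $q$ | $\max\{1-\eta_{\rm G}\mu,\ \eta_{\rm G}L-1\}$ |
| $p$ | $\max\{1-\eta_{\rm L}\mu_\lambda,\ \eta_{\rm L}L_\lambda-1\}$ |
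| $D_{\rm G}$, $D_{\rm L}$ | $\Vert\omega^0-\omega^*\Vert$, $\ \Vert\varpi_n^0-\varpi_n^*\Vert$ |

### A. Convergence Analysis

The convergence analysis in [2] omits the clipping step. We need only that clipping be inactive at the optimum, that is, $C\ge\max_n\|\omega^*-\eta_{\rm G}\nabla F_n(\omega^*)\|$. This is assumed throughout.

*1) Convergence of FL.* Let $V_0=D_{\rm G}^2$ and $V_t=q^2V_{t-1}+d\sigma_t^2$.

**Lemma 1.** Under Assumption 1, $\mathbb E\|\omega^t-\omega^*\|^2\le V_t$.

*Proof:* See Appendix A.

*2) Convergence of PL.* Let $h_j=\eta_{\rm L}\lambda\sum_{i=0}^{j-1}p^{j-1-i}q^i$, and define

$$
U_T=p^TD_{\rm L}+\eta_{\rm L}\lambda\sum_{t=0}^{T-1}p^{T-1-t}\sqrt{V_t},\qquad
B_T=p^TD_{\rm L}+h_TD_{\rm G},\qquad
\nu_T^2=\sum_{t=1}^Th_{T-t}^2\sigma_t^2 .
$$

**Theorem 1.** Under Assumption 1, DP-Ditto satisfies the following for every $T$ and $\lambda\in[0,2]$.

(a) $\mathcal E_d(\varpi_n^T)\le U_T^2$, and $\varpi_n^T$ is $(U_T,\nu_T)$-accurate.

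(b) Suppose also that Assumption 3 holds with $s=2$, and that $C=\infty$, $\sigma_t=\sigma$, $\eta_{\rm G}\le2/(L+\mu)$ and $\eta_{\rm L}\le2/(L_\lambda+\mu_\lambda)$. With $v=d\sigma^2/(1-q^2)$,

$$
\mathcal E_k(\varpi_n^T)\le k\nu_T^2+(B_T+2\theta v/R)^2 .
$$

For these parameters and given $D_{\rm G},D_{\rm L}$, the worst case over quadratic losses is exactly $k\nu_T^2+B_T^2$.

*Proof:* See Appendix A.

For comparison, the bound of [2, Theorem 1] is the number $X_T$ generated from $X_0=D_{\rm L}^2$ and $\Delta_0=F(\omega^0)-F(\omega^*)$ by

$$
\Delta_{t+1}=\varepsilon_{\rm G}\Delta_t+\tfrac12Ld\sigma^2,\qquad
X_{t+1}=\varepsilon_{\rm L}X_t+(1+\lambda^2)\eta_{\rm L}^2\bar G+\frac{(4\eta_{\rm L}^2+2\eta_{\rm L})\lambda^2}{\mu}\Delta_t .
$$

Here $\varepsilon_{\rm G}=1-\mu\eta_{\rm G}(2-\eta_{\rm G}L)$ and $\varepsilon_{\rm L}=1-\eta_{\rm L}(\mu_\lambda-1)$. That theorem assumes $\mu_\lambda>1$, bounded gradients, and a bounded distance between local and global minimizers. The last two determine $\bar G>0$. Theorem 1 needs none of the three.

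**Corollary 1.** Let $\mu_\lambda>1$, $\sigma_t=\sigma$, $\eta_{\rm G}<2/L$ and $\eta_{\rm L}\le2/(L_\lambda+\mu_\lambda)$. Then $U_T^2\le X_T$ for every $T$. For fixed $\sigma$,

$$
\lim_{T\to\infty}U_T^2=\frac{\theta^2d\sigma^2}{1-q^2}\le\frac1{4\kappa}\lim_{T\to\infty}X_T .
$$

Both statements hold even if $\bar G$ is replaced by $0$.

*Proof:* See Appendix A.

### B. Optimization for Convergence

By Theorem 1(a), the fluctuation in any one direction does not grow with $d$. Only the bias, which arises when noise passes through a nonlinear gradient, can concentrate. The following algorithm cancels it order by order.

> **Algorithm 1: Extrapolated DP-Ditto**
>
> **Input:** $s$, $T$, a data-independent $\omega^0$, and $\{\varpi_n^0\}$.
>
> 1. Set $\gamma=1/(2\kappa)$, $\eta_{\rm G}=\gamma/\mu$, $\eta_{\rm L}=\gamma/\mu_\lambda$, $C=\infty$ and $J=\lceil s/2\rceil$.
> 2. Set $W_t=(1-\gamma)^{-(T-t)/(2s)}$ and $\bar\sigma_t=6\sqrt{s\gamma}\,\tau W_t$.
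> 3. For $j=1,\dots,J$, in parallel and with independent noise, run (3) with $\sigma_t=j\bar\sigma_t$. Call the result $\varpi_{n,j}^T$.
> 4. Client $n$ outputs $\hat\varpi_n=\sum_{j}w_j\varpi_{n,j}^T$, where $w_j=\prod_{1\le i\le J,\ i\ne j}\,i^2/(i^2-j^2)$.

For $s\le2$, this is a single run of DP-Ditto with a noise schedule. Write $\varpi_n^T(\alpha)$ for the result of one run with $\sigma_t=\alpha\bar\sigma_t$.

**Lemma 2.** Let Assumptions 1 and 3 hold with $s\ge2$. There is a vector-valued polynomial $\mathcal P$ of degree less than $J$, with $\mathcal P(0)=\varpi_n^T(0)$, such that for all $\alpha\ge0$,

$$
\|\mathbb E\varpi_n^T(\alpha)-\mathcal P(\alpha^2)\|\le\theta R\big(K_1s\alpha\sqrt d\,\tau/R\big)^s .
$$

The constant $K_1$ is absolute. In particular, it is independent of $T$ and $\kappa$.

*Proof:* See Appendix B.

**Theorem 2.** Let Assumptions 1–3 hold and $\epsilon\le3\Lambda$. Algorithm 1 is $(\epsilon,\delta)$-DP, and $\hat\varpi_n$ is $(\beta,\nu)$-accurate with

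$$
\nu=21s^2\theta\tau,\qquad
\beta=(D_{\rm L}+2\theta D_{\rm G})\,e^{-T/(4\kappa)}+\theta R\big(Ks^2\sqrt d\,\tau/R\big)^s,
$$

where $K$ is an absolute constant.

*Proof:* See Appendix C.

Nothing in this bound grows with $T$. If Assumption 3 holds with $s=1+\lceil\ln d\rceil$ and $\sqrt d\,\tau\le R/(eKs^2)$, the last term is at most $Ks^2\theta\tau$. For large $T$, this gives $\mathcal E_k=O(k\theta^2\tau^2\ln^4(ed))$, so the dimension enters only through logarithms.

### C. Convergence-Privacy-Smoothness Trade-Off

Define

$$
\mathcal M_k=\sup_{\text{losses}}\ \inf_{\text{protocols}}\ \sup_{\text{datasets}}\ \max_n\ \mathcal E_k(\hat\varpi_n).
$$

The losses range over those satisfying Assumptions 1–3. The protocol is $(\epsilon,\delta)$-DP, may depend on the losses, and may use any number of rounds.

**Theorem 3.** There is an absolute constant $K_0$ with the following property. Suppose that $N\ge3$, $L\ge4\mu$, $\sqrt d\,\tau\le G/\mu$, and

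$$
\max\{1,\ 2\epsilon,\ 2\ln(d/\epsilon)\}\ \le\ \Lambda\ \le\ \min\{b\epsilon,\ d/K_0\}. \tag{4}
$$

Then for all $\lambda\in[0,2]$, integers $s\ge1$, $R>0$ and $1\le k\le d$,

$$
\mathcal M_k\asymp\theta^2\tau^2\Big[k+d\,\min\{1,\ d\tau^2/R^2\}^{\,s-1}\Big],
$$

with constants depending only on $s$. Algorithm 1, run with order $s$ if $\sqrt d\,\tau\le R$ and with order 1 otherwise, attains this rate for all $k$ at once in $\lceil4\kappa\ln(6G/(\mu\tau))\rceil$ rounds.

*Proof:* See Appendix D.

Condition (4) asks, roughly, that $\delta$ be polynomially but not exponentially small. If $\sqrt d\,\tau>G/\mu$, an MSE of $O(\theta^2d\tau^2)$ is achievable without communication.

For $s=1$, the smoothness assumed in [2], Theorem 3 gives $\mathcal M_1\asymp\mathcal M_d$. The proof shows that a single coordinate, named in advance, can be as hard to learn as the entire model. For $s\ge2$, the dimension-free error $\mathcal M_1\asymp\theta^2\tau^2$ holds exactly when $d\lesssim(R/\tau)^{2-2/s}$.

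The second term of (1) is the price of the untrusted server. One record moves the stacked optima of the other clients by at most $2\theta G/(\mu b\sqrt N)$. A trusted server could therefore send each client $\varpi_n^*$ plus Gaussian noise and achieve $\mathcal E_k=O(k\theta^2\tau^2)$ already for $s=1$.

## V. Fairness Analysis of Privacy-Preserving PFL

**Definition 1 (Fairness [1], [2]).** The fairness measure $\varrho(\varpi)$ is the variance of $F_n(\varpi_n)$ over a uniformly chosen client $n$.

**Theorem 4.** Let Assumption 1 hold, and let every $\hat\varpi_n$ be $(\beta,\nu)$-accurate. With $\Gamma^2=N^{-1}\sum_n\|\nabla F_n(\varpi_n^*)\|^2$,

$$
\Big(\mathbb E\big|\sqrt{\varrho(\hat\varpi)}-\sqrt{\varrho(\varpi^*)}\big|^2\Big)^{1/2}\le\Gamma(\nu+\beta)+L(\beta^2+4d\nu^2).
$$

*Proof:* See Appendix E.

For Algorithm 1 with $s=2$, $\sqrt d\,\tau\le R$ and large $T$, the right side is $O\big(\theta\Gamma\tau+\theta(\Gamma/R+\theta L)d\tau^2\big)$. The first-order effect of privacy on fairness is thus independent of $d$. An MSE bound alone would give $\theta\Gamma\sqrt d\,\tau$ for this term.

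## VI. Conclusion

We have sharpened the convergence theorem of DP-Ditto, extended it to every subspace, and found the minimax rate (1) among all interactive private protocols. The constants in Theorem 3 are large and have not been optimized, and Algorithm 1 has not been tested experimentally. Nonconvex losses and protocols that use cryptographic aggregation remain outside the analysis.

## Appendix

### A. Proofs of Lemma 1, Theorem 1 and Corollary 1

Drop the index $n$ and write (3) as

$$
\omega^{t+1}=\Phi(\omega^t)+\zeta^{t+1},\qquad \varpi^{t+1}=\Psi(\varpi^t)+\eta_{\rm L}\lambda\,\omega^t .
$$

A gradient step of size $\eta$ on a $\mu$-strongly convex, $L$-smooth function is $\max\{1-\eta\mu,\eta L-1\}$-Lipschitz, and clipping is 1-Lipschitz. Hence $\Phi$ is $q$-Lipschitz and $\Psi$ is $p$-Lipschitz. Also, $\Phi(\omega^*)=\omega^*$ and $\varpi^*=\Psi(\varpi^*)+\eta_{\rm L}\lambda\omega^*$.

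*Lemma 1.* Since $\zeta^{t+1}$ is centered and independent of $\omega^t$, we have $\mathbb E\|\omega^{t+1}-\omega^*\|^2\le q^2\mathbb E\|\omega^t-\omega^*\|^2+d\sigma_{t+1}^2$.

*Theorem 1(a).* Minkowski's inequality gives

$$
\|\varpi^{t+1}-\varpi^*\|_{L^2}\le p\|\varpi^t-\varpi^*\|_{L^2}+\eta_{\rm L}\lambda\sqrt{V_t}.
$$

So $U_T$ bounds the root MSE, and hence the bias.

Changing each $\zeta^t$ by $\sigma_ty_t$ changes $\varpi^T$ by at most $\sum_th_{T-t}\sigma_t\|y_t\|\le\nu_T(\sum_t\|y_t\|^2)^{1/2}$. Thus $\varpi^T$ is a $\nu_T$-Lipschitz function of a standard Gaussian vector. A real $c$-Lipschitz function $f$ of such a vector satisfies $\mathbb Ee^{f-\mathbb Ef}\le e^{c^2/2}$ [20, Theorem 5.5]. Apply this to $\langle u,\varpi^T\rangle$.

*Theorem 1(b).* Now $q=1-\eta_{\rm G}\mu$, $p=1-\eta_{\rm L}\mu_\lambda$ and $\eta_{\rm L}\lambda=(1-p)\theta$. Let $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. This is half the mean squared distance between two independent copies of $X$, so a $c$-Lipschitz map multiplies it by at most $c^2$. Induction gives $\operatorname{Var}\omega^t\le v$ and then, by Minkowski's inequality, $\operatorname{Var}\varpi^t\le\theta^2v$.

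Taylor's theorem gives $\|\mathbb E\nabla F_n(X)-\nabla F_n(\mathbb EX)\|\le\mu\operatorname{Var}X/R$. It follows that $\|\mathbb E\omega^t-\omega^*\|\le q^tD_{\rm G}+v/R$ and

$$
\|\mathbb E\varpi^{t+1}-\varpi^*\|\le p\|\mathbb E\varpi^t-\varpi^*\|+\eta_{\rm L}\lambda\big(q^tD_{\rm G}+v/R\big)+(1-p)\theta^2v/R .
$$

The bias is therefore at most $B_T+2\theta v/R$, and (2) applies.

For quadratics, let $R\to\infty$. Equality holds when all $F_n=\frac\mu2\|\cdot\|^2$ and the initial models are nonnegative multiples of one vector. In that case, $\varpi^T$ has covariance $\nu_T^2I$ and a mean of norm $B_T$.

*Corollary 1.* Both $(1-\eta_{\rm G}\mu)^2$ and $(1-\eta_{\rm G}L)^2$ are at most $\varepsilon_{\rm G}$. So $q^2\le\varepsilon_{\rm G}$, and $V_t\le2\Delta_t/\mu$ by induction. Since $U_{t+1}=pU_t+(1-p)\theta\sqrt{V_t}$, convexity gives

$$
U_{t+1}^2\le pU_t^2+\eta_{\rm L}\lambda^2V_t/\mu_\lambda\le\varepsilon_{\rm L}U_t^2+2\eta_{\rm L}\lambda^2\Delta_t/\mu .
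$$

Hence $U_T^2\le X_T$. The limit of $U_T$ follows from its recursion. Finally,

$$
\lim_T X_T\ge\frac{\kappa\lambda^2d\sigma^2}{(\mu_\lambda-1)(1-\varepsilon_{\rm G})},\qquad \mu_\lambda^2\ge4(\mu_\lambda-1).\qquad\blacksquare
$$

### B. Proof of Lemma 2

In Algorithm 1, $p=q=1-\gamma\ge1/2$ and $\eta_{\rm L}\lambda=\gamma\theta$. We first record two facts, valid for every $s\ge1$. The schedule satisfies

$$
\sum_{i=1}^tq^{2(t-i)}\bar\sigma_i^2\le\bar\sigma_t^2\sum_{j\ge0}q^j=36s\tau^2W_t^2. \tag{5}
$$

Also, for $1\le i\le s$ and $B\ge0$,

$$
y_0=0,\quad y_{t+1}\le qy_t+\gamma BW_t^i\ \ \text{for all }t<T\quad\Longrightarrow\quad y_t\le3BW_t^i\ \ \text{for all }t\le T. \tag{6}
$$

This follows by induction from $W_t^i\le q^{-1/2}W_{t+1}^i$ and $3-2\gamma\le3\sqrt{1-\gamma}$.

Fix $\zeta^t\sim\mathcal N(0,\bar\sigma_t^2I)$ and run (3) with noise $\alpha\zeta^t$. The iterates are $C^s$ functions of $\alpha\in\mathbb R$. Put $\omega_t^{[i]}=\partial_\alpha^i\omega^t/i!$, and define $\varpi_t^{[i]}$ likewise. For $i\ge1$, both vanish at $t=0$. The chain rule gives

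$$
\begin{aligned}
\omega_{t+1}^{[i]}={}&\big(I-\eta_{\rm G}\nabla^2F(\omega^t)\big)\omega_t^{[i]}+\mathbf 1\{i=1\}\,\zeta^{t+1}\\
&-\eta_{\rm G}\sum_{j=2}^i\frac1{j!}\sum_{i_1+\dots+i_j=i}\nabla^{j+1}F(\omega^t)\big[\omega_t^{[i_1]},\dots,\omega_t^{[i_j]}\big],
\end{aligned} \tag{7}
$$

where all $i_l\ge1$. For a sequence $c$, write $[c]_i=\sum_{j=2}^i\sum_{i_1+\dots+i_j=i}c_{i_1}\cdots c_{i_j}$. Define

$$
c_1=1,\qquad c_i=3[c]_i\ \ (i\ge2),\qquad \tilde c_i=3c_i+3[\tilde c]_i\ \ (i\ge1).
$$

With $x_t=6s\sqrt d\,\tau W_t/R$, we claim that for all $\alpha$ and $1\le i\le s$,

$$
\|\omega_t^{[i]}\|_{L^{s/i}}\le Rc_ix_t^i,\qquad \|\varpi_t^{[i]}\|_{L^{s/i}}\le\theta R\tilde c_ix_t^i. \tag{8}
$$

*Global model, $i=1$.* The matrix in (7) has norm at most $q$, and $\zeta^{t+1}$ is independent of the past. The noncentral chi law of $\|y+\zeta^{t+1}\|$ depends only on $\|y\|$ and increases stochastically with it. By induction on $t$, $\|\omega_t^{[1]}\|$ is stochastically dominated by $\|\sum_{j\le t}q^{t-j}\zeta^j\|$. Now use (5) and $\|\mathcal N(0,I_d)\|_{L^s}\le\sqrt{sd}$.

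*Global model, $i\ge2$.* Use induction on $i$ and Hölder's inequality with exponents $s/i_l$. The double sum in (7), with its factor $\eta_{\rm G}$, has $L^{s/i}$ norm at most $\gamma R[c]_ix_t^i$. Then (6) gives the claim.

*Personalized model.* The analogue of (7) again has a matrix of norm at most $q$. Its input is $\gamma\theta\omega_t^{[i]}$ in place of the noise. Its double sum involves $F_n$ and has coefficient $\eta_{\rm L}(1-\lambda/2)\le\gamma/\mu$. Induction on $i$ and $\theta^j\le\theta$ give

$$
\|\varpi_{t+1}^{[i]}\|_{L^{s/i}}\le q\|\varpi_t^{[i]}\|_{L^{s/i}}+\gamma\theta R\big(c_i+[\tilde c]_i\big)x_t^i .
$$

Applying (6) completes the proof of (8).

The generating series of $c$ and $\tilde c$ solve $c=z+3c^2/(1-c)$ and $\tilde c=3c+3\tilde c^2/(1-\tilde c)$. By the analytic implicit function theorem, they converge near $z=0$. Hence $\tilde c_i\le K_2^i$ for an absolute constant $K_2$.

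Taylor's formula with integral remainder, (8) with $i=s$, and $W_T=1$ now give

$$
\Big\|\mathbb E\varpi^T(\alpha)-\sum_{i=0}^{s-1}\alpha^i\,\mathbb E\varpi_T^{[i]}\big|_{\alpha=0}\Big\|\le\theta R\big(6K_2s\alpha\sqrt d\,\tau/R\big)^s .
$$

Replacing $(\alpha,\zeta)$ by $(-\alpha,-\zeta)$ leaves the iterates unchanged, so the odd coefficients have mean zero. The even indices below $s$ are $0,2,\dots,2(J-1)$, which defines $\mathcal P$. $\blacksquare$

### C. Proof of Theorem 2

*Privacy.* We use three facts on zero-concentrated DP (zCDP) [21]:

- Adding $\mathcal N(0,\sigma^2I)$ to a query of sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.
- The zCDP parameters add under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\Lambda},\delta)$-DP.

Given the earlier messages, a record affects only its owner's upload, and by at most $2G\gamma/(\mu b)$. Since $\sum_jj^{-2}\le2$ and $\sum_tW_t^{-2}\le(1-q^{1/s})^{-1}\le s/\gamma$,

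$$
\rho\le\sum_{j,t}\frac{\gamma\epsilon^2}{18s\Lambda j^2W_t^2}\le\frac{\epsilon^2}{9\Lambda}.
$$

For $\epsilon\le3\Lambda$, this gives $\rho+2\sqrt{\rho\Lambda}\le\epsilon$.

*Fluctuation.* Here $h_i=\theta\gamma iq^{i-1}$. For run $j$,

$$
\nu_T^2\le36sj^2\theta^2\tau^2\gamma^3q^{-2}\sum_{i\ge0}i^2q^i=36sj^2\theta^2\tau^2\,\frac{1+q}q\le108sj^2\theta^2\tau^2 .
$$

Evaluating the product that defines $w_j$ gives $|w_j|=2J!^2/((J-j)!\,(J+j)!)\le2$. By Theorem 1(a) and independence of the runs, $\hat\varpi_n$ has variance proxy at most $432s^4\theta^2\tau^2\le\nu^2$.

*Bias.* First, $h_T\le2\theta\gamma Te^{-\gamma T}\le2\theta e^{-\gamma T/2}$, so $B_T\le(D_{\rm L}+2\theta D_{\rm G})e^{-T/(4\kappa)}$.

For $s=1$, (5) gives $\sqrt{V_t}\le q^tD_{\rm G}+6\sqrt d\,\tau W_t$. By (6), the bias is at most $U_T\le B_T+18\theta\sqrt d\,\tau$.

For $s\ge2$, Lagrange interpolation gives $\sum_jw_j\mathcal P(j^2)=\mathcal P(0)$. Theorem 1(a) with zero noise gives $\|\mathcal P(0)-\varpi_n^*\|\le B_T$. By Lemma 2, the remainders contribute at most $2s\,\theta R(K_1s^2\sqrt d\,\tau/R)^s$. Since $2s\le2^s$, we may take $K=\max\{18,2K_1\}$. $\blacksquare$

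### D. Proof of Theorem 3

**Upper bound.** Let $\omega^0$ minimize the global loss of a fixed dummy dataset. Assumptions 1 and 2 give $D_{\rm G}\le2G/\mu$. Let $\varpi_n^0$ minimize $f_n(\cdot\,;\omega^0)$, which client $n$ computes locally. Subtracting the optimality conditions and using strong convexity gives $D_{\rm L}\le\theta D_{\rm G}$. For the stated $T$, the first term of $\beta$ in Theorem 2 is at most $\theta\tau$, and (2) gives the bound.

**Lower bound.** We may assume $\lambda>0$. Fix a client $n$. We hide one random vector in each of two groups of other clients and show that the transcript reveals little about either. We then choose losses for which one coordinate of $\varpi_n^*$ is a pseudorandom function of their sum.

We repeatedly use the following fact.

**(CI)** Partition the clients into blocks, each with its data, private coins and any auxiliary variables. If the blocks are independent, they remain independent given $\Pi$.

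This follows by induction on the messages. Given the earlier messages, the next one is a function of a single block, and conditioning on it preserves the product structure.

*Step 1: Random datasets.* Let $m=d-1$, and identify $\mathbb R^m$ with the vectors whose last coordinate is zero. By (4), taking $K_0$ large makes $m$ and $m/\Lambda$ as large as needed. Set $Q=10^6$, $c_0=1/(2\cdot10^4Q^2)$, and

$$
N_0=\Big\lfloor\frac{N-1}2\Big\rfloor,\quad
g=\Big\lfloor\frac\Lambda{2\epsilon}\Big\rfloor,\quad
b_0=\Big\lfloor\min\Big\{\frac bg,\frac{c_0m}\Lambda\Big\}\Big\rfloor,\quad
a^2=\frac m{100N_0b_0^2\Lambda}.
$$

Then $N_0\ge N/4$, $g\ge\Lambda/(4\epsilon)$ and $b_0\ge1$. Moreover, $a\le1/2$, as the two cases show:

- If the minimum is $b/g$, then $b_0\ge b\epsilon/\Lambda$, so $a^2\le m\mu^2\tau^2/(25G^2)\le1/25$.
- Otherwise $b_0\ge c_0m/(2\Lambda)$, so $a^2\le\Lambda/(25c_0^2m)\le1/4$ for large $K_0$.

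Choose two disjoint groups of $N_0$ clients, neither containing $n$. Draw $A_1,A_2$ independently and uniformly from $[0,a)^m$. Each client in group $i$ independently draws $b_0$ vectors $\xi\in\{\pm1\}^m$ with independent coordinates and mean $A_i$. It stores $g$ copies of each record $G\xi/\sqrt m$. All other records are zero.

Summing over all $2N_0b_0$ sign vectors, and taking floors coordinatewise, define

$$
Y=\frac Q{aN_0b_0}\sum\xi,\qquad \bar A_i=\lfloor QA_i/a\rfloor,\qquad S=\bar A_1+\bar A_2 .
$$

Each $\bar A_i$ is uniform on $\{0,\dots,Q-1\}^m$. Given $(A_1,A_2)$, the mean of $Y$ is within $2\sqrt m$ of $S$, and its total variance is at most $2Q^2m/(a^2N_0b_0)\le m/100$. Hence

$$
\Pr\big(\|Y-S\|>3\sqrt m\ \big|\ A_1,A_2\big)\le0.01. \tag{9}
$$

The average of all $Nb$ records equals $2\mu\tau_0Y$, where

$$
\tau_0=\frac{Gg\sqrt{N_0}}{20Q\mu Nb\sqrt\Lambda}\ge\frac\tau{160Q}. \tag{10}
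$$

*Step 2: Every $(\epsilon,\delta)$-DP protocol has $I(A_i;\Pi)\le m/100$.* By symmetry, consider $A=A_1$ and condition on its value. Let $\xi$ be one sign vector of group 1, and let $M_\xi=\mathbb E[\xi-A\mid\Pi,A]$. Let $u(\Pi)$ be a unit vector in the direction of $M_\xi$, and put $Z=\langle u(\Pi),\xi-A\rangle$. Then $\|M_\xi\|=\mathbb E[Z\mid\Pi,A]$, so $\mathbb E\|M_\xi\|^2\le\mathbb EZ^2$.

Let $\Pi'$ be the transcript when $\xi$ is replaced by an independent copy. It is independent of $\xi$, so Hoeffding's inequality gives $\Pr(\langle u(\Pi'),\xi-A\rangle^2>t)\le2e^{-t/2}$. The two inputs differ in at most $g$ records. Applying the DP inequality $g$ times, conditionally on both inputs, gives

$$
\Pr(Z^2>t)\le2e^{g\epsilon-t/2}+ge^{g\epsilon}\delta .
$$

We have $Z^2\le4m$ and, by (4), $e^{g\epsilon}\delta\le\sqrt\delta\le\epsilon/d$. Integrating the tail yields

$$
\mathbb E\|M_\xi\|^2\le2g\epsilon+4+4mg\epsilon/d\le3\Lambda+4\le7\Lambda .
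$$

If $\xi$ and $\xi'$ belong to different clients, (CI), applied given $A$, yields $\mathbb E\langle M_\xi,M_{\xi'}\rangle=\mathbb E\langle\xi-A,\xi'-A\rangle=0$. Using Cauchy–Schwarz within each client, we get

$$
\mathbb E\Big\|\sum_{\xi\text{ in group }1}M_\xi\Big\|^2\le7N_0b_0^2\Lambda. \tag{11}
$$

Let $f(\Pi\mid A)$ be the density of $\Pi$ given $A$, relative to the marginal law of $\Pi$. It is a finite mixture over the sign vectors of group 1, with weights $\prod_{\xi,j}(1+A^{(j)}\xi^{(j)})/2$. It is therefore a positive polynomial in $A$ on the cube, and differentiation gives

$$
\nabla_A\ln f(\Pi\mid A)=\operatorname{diag}\Big(\frac1{1-(A^{(j)})^2}\Big)\sum_\xi M_\xi .
$$

The diagonal matrix has norm at most $4/3$.

The Gaussian log-Sobolev inequality states that $\operatorname{Ent}(\varphi^2)\le2\mathbb E\|\nabla\varphi\|^2$ for continuously differentiable $\varphi$ [20, Theorem 5.4]. Applying $a$ times the normal distribution function to each coordinate maps a standard Gaussian vector to $A$, and this map is $a/\sqrt{2\pi}$-Lipschitz. So the law of $A$ satisfies the same inequality with $a^2/\pi$ in place of 2. Take $\varphi=\sqrt{f(\Pi\mid\cdot)}$, average over $\Pi$, and use (11):

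$$
I(A;\Pi)\le\frac{a^2}{4\pi}\,\mathbb E\|\nabla_A\ln f\|^2\le\frac{28}{9\pi}a^2N_0b_0^2\Lambda\le\frac m{100}.
$$

*Step 3: The posteriors are flat.* Client $n$ has a fixed dataset. By (CI), $\hat\varpi_n$, $A_1$ and $A_2$ are independent given $\Pi$. We may therefore append $\hat\varpi_n$ to $\Pi$ without changing the posterior of $(A_1,A_2)$.

Let $\pi_i$ be the posterior mass function of $\bar A_i$, and put $\iota=\ln(Q^m\pi_i(\bar A_i))$. Then $\mathbb E\iota=I(\bar A_i;\Pi)\le m/100$. Since $\Pr(\iota\le-t)\le e^{-t}$, the negative part of $\iota$ has mean at most 1. Markov's inequality gives $\Pr(\iota>m\ln3)\le0.02$ for $m\ge100$.

Let $\pi_i'$ be $\pi_i$ with all values above $(3/Q)^m$ replaced by zero. Writing $|\cdot|$ for total mass, we have shown that

$$
\mathbb E|\pi_i'|\ge0.98. \tag{12}
$$

*Step 4: The losses.* Records are vectors of norm at most $G$. For a function $H$ with $\|\nabla^2H\|\le1$, set $\ell_n=\frac\mu2\|\omega\|^2$ and

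$$
\ell_l(\omega;x)=\frac\mu2\|\omega\|^2+\frac{N\mu}{N-1}\Big(\frac12\|\omega\|^2-H(\omega)\Big)-\langle x,\omega\rangle,\qquad l\ne n .
$$

All Hessians lie between $\mu I$ and $4\mu I$, so Assumptions 1 and 2 hold. For the datasets of Step 1,

$$
\nabla F(\omega)=2\mu(\omega-\tau_0Y)-\mu\nabla H(\omega),\qquad \varpi_n^*=\theta\omega^*. \tag{13}
$$

*Step 5: The term $k\theta^2\tau^2$.* Take $H=0$, so that Assumption 3 holds and $\varpi_n^*=\theta\tau_0Y$.

Any ball of radius $12\sqrt m$ contains at most $52^m$ points of $\mathbb Z^m$. Indeed, the unit cubes centered at these points fit in a ball of radius $12.5\sqrt m$, whose volume is at most $(12.5\sqrt{2\pi e})^m$.

Given $\Pi$ and $\bar A_2$, the vector $\bar A_1$ has law $\pi_1$. By (12),

$$
\Pr\big(\|\hat\varpi_n/(\theta\tau_0)-S\|\le4\sqrt m\big)\le0.02+52^m(3/Q)^m\le0.03 .
$$

Together with (9), this shows that $\|\hat\varpi_n-\varpi_n^*\|\ge\theta\tau_0\sqrt m$ with probability at least $0.96$. Some dataset therefore has $\mathcal E_d\ge0.96\,\theta^2\tau_0^2m$. Since $\mathcal E_k\ge(k/d)\mathcal E_d$, (10) gives $\mathcal M_k\gtrsim k\theta^2\tau^2$.

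*Step 6: Two codes that no protocol can distinguish.* For large $m$, there are sets $\mathcal C_0,\mathcal C_1\subset\{0,\dots,2Q-1\}^m$, with $64^m$ points each, such that:

1. any two of the $2\cdot64^m$ points are more than $12\sqrt m$ apart;
2. every nontrivial character of $\mathbb Z_{2Q}^m$ has an average of modulus at most $7^{-m}$ on each $\mathcal C_i$.

To see this, draw the points independently and uniformly. The first property fails with probability at most $2(64^2\cdot52/(2Q))^m$. By Hoeffding's inequality for the real and imaginary parts, the second fails with probability at most $8(2Q)^m\exp(-(64/49)^m/4)$. Both bounds tend to zero. Fix such sets; they do not depend on the protocol.

Put $\Theta_i=(2Q)^m64^{-m}\mathbf 1_{\mathcal C_i}$. Let $\pi,\pi'$ be nonnegative functions on $\{0,\dots,Q-1\}^m$ with mass at most 1 and values at most $(3/Q)^m$. Sums of two points of this set do not wrap around modulo $2Q$. With $\hat\pi(\chi)=\sum_x\pi(x)\chi(x)$, Fourier inversion gives

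$$
\sum_{x,x'}\pi(x)\pi'(x')\Theta_i(x+x')=\sum_\chi\hat\pi(\chi)\,\hat\pi'(\chi)\,64^{-m}\sum_{c\in\mathcal C_i}\overline{\chi(c)} .
$$

By Parseval's identity, $\sum_\chi|\hat\pi(\chi)|^2\le(2Q)^m(3/Q)^m=6^m$, and likewise for $\pi'$. Separating the trivial character and using Cauchy–Schwarz,

$$
\Big|\sum_{x,x'}\pi(x)\pi'(x')\Theta_i(x+x')-|\pi||\pi'|\Big|\le(6/7)^m\le0.01. \tag{14}
$$

For uniform $\pi$ and $\pi'$, this gives $0.99\le\mathbb E\Theta_i(S)\le1.01$.

Let $E$ be an event determined by $\Pi$. The posterior of $(\bar A_1,\bar A_2)$ is $\pi_1\otimes\pi_2\ge\pi_1'\otimes\pi_2'$, and $\Theta_i\ge0$. By (12) and (14),

$$
\mathbb E[\Theta_i(S)\mathbf 1_E]\ge\mathbb E\big[\mathbf 1_E\,(|\pi_1'||\pi_2'|-0.01)\big]\ge\Pr(E)-0.05 .
$$

Since $\Pr(E\mid S\in\mathcal C_i)=\mathbb E[\Theta_i(S)\mathbf 1_E]/\mathbb E\Theta_i(S)$, we conclude that

$$
\Pr(E\mid S\in\mathcal C_0)+\Pr(E^c\mid S\in\mathcal C_1)\ge0.9/1.01>0.88. \tag{15}
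$$

*Step 7: The second term of (1).* Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,16]$ and 0 on $[25,\infty)$. Let $e_d$ be the last basis vector, and put $\psi(\omega)=\langle e_d,\omega\rangle\,\phi(\|\omega\|^2)$.

By the product and chain rules, the derivatives of $\psi$ of order at most $s+1$ have operator norm at most some $K_s\ge1$. This constant is independent of $d$, because the derivatives involve only inner products and vanish for $\|\omega\|\ge5$. Set

$$
r=\tau_0\sqrt m,\qquad y_0=\frac{2r}{3K_s}\min\{1,r/R\}^{s-1},\qquad
H(\omega)=y_0\,r\sum_{c\in\mathcal C_1}\psi\Big(\frac{\omega-\tau_0c}r\Big).
$$

The summands have disjoint supports. For $1\le j\le s$, we thus have $\|\nabla^{j+1}H\|\le K_sy_0r^{-j}\le\frac23R^{1-j}$. Since $N/(N-1)\le3/2$, the losses of Step 4 satisfy Assumptions 1–3.

Suppose that $\|Y-S\|\le3\sqrt m$. Then (13) identifies the optimum in both cases:

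- If $S\in\mathcal C_0$, the point $\tau_0Y$ is more than $9r$ from every center $\tau_0c$ with $c\in\mathcal C_1$. There $\nabla H=0$, so $\omega^*=\tau_0Y$.
- If $S\in\mathcal C_1$, the point $\tau_0Y+\frac{y_0}2e_d$ is within $3.5r$ of the center $\tau_0S$. There $\nabla H=y_0e_d$, so this point is $\omega^*$.

The last coordinate of $\varpi_n^*$ is therefore $0$ in the first case and $\theta y_0/2$ in the second.

Apply (15) to $E=\{\langle e_d,\hat\varpi_n\rangle>\theta y_0/4\}$. Conditioning on $S\in\mathcal C_i$ changes only the law of $(A_1,A_2)$. It amounts to running the same protocol on another distribution of datasets, for which (9) still holds. Under one of these two distributions,

$$
\Pr\big(|\langle e_d,\hat\varpi_n-\varpi_n^*\rangle|\ge\theta y_0/4\big)\ge0.44-0.01 .
$$

Hence some dataset has $\mathcal E_k\ge\mathcal E_1\ge\theta^2y_0^2/40$. By (10), this is at least a constant depending only on $s$ times $\theta^2d\tau^2\min\{1,d\tau^2/R^2\}^{s-1}$. Taking the larger of this bound and that of Step 5 completes the proof. $\blacksquare$

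### E. Proof of Theorem 4

Write $\mathbf e_n=\hat\varpi_n-\varpi_n^*$. Standard deviation is a seminorm bounded by the root mean square, so

$$
\big|\sqrt{\varrho(\hat\varpi)}-\sqrt{\varrho(\varpi^*)}\big|^2\le\frac1N\sum_n\big(F_n(\hat\varpi_n)-F_n(\varpi_n^*)\big)^2 .
$$

By smoothness,

$$
|F_n(\hat\varpi_n)-F_n(\varpi_n^*)|\le|\langle\nabla F_n(\varpi_n^*),\mathbf e_n\rangle|+\tfrac L2\|\mathbf e_n\|^2 .
$$

By (2) with $k=1$, the first term has $L^2$ norm at most $\|\nabla F_n(\varpi_n^*)\|(\nu+\beta)$.

Each coordinate of $\mathbf e_n-\mathbb E\mathbf e_n$ has two-sided tail at most $2e^{-t^2/(2\nu^2)}$, and hence fourth moment at most $16\nu^4$. Since $\|\mathbf e_n\|^2\le2\beta^2+2\|\mathbf e_n-\mathbb E\mathbf e_n\|^2$, the second term has $L^2$ norm at most $L(\beta^2+4d\nu^2)$. Minkowski's inequality, taken over the noise and a uniformly chosen client, finishes the proof. $\blacksquare$
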